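# Polylogarithmic Complexity of a Relaxed CQ Algorithm with Memory in Fixed Dimension and Its Applications to Level Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast the split feasibility problem can be solved by projections onto subgradient half-spaces. The relaxed CQ algorithm and its hybrid variant discard these half-spaces after each iteration, and they can need a power of $1/\varepsilon$ iterations to reach residual $\varepsilon$, even in the plane. We analyze Polyak's rule, which stores the half-space of the more violated constraint and projects the current point exactly onto the intersection of all stored half-spaces. For every consistent problem given by convex level functions in a fixed dimension $d$, we prove that residual $\varepsilon$ is reached within $O(\log^{3d^2}(1/\varepsilon))$ iterations. No smoothness, Slater point or error bound is assumed. The exponent must grow quadratically: for $d\ge2$, the worst case needs $\Omega(\log^{2+(d-1)(d-2)/2}(1/\varepsilon))$ iterations. With one more logarithm, the upper bound extends to a level method whose level is fixed during each phase. In contrast, the classical level method can need $\Omega(\varepsilon^{-1/2})$ iterations in the plane.

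**Keywords:** split feasibility problem; relaxed CQ algorithm; Polyak's method; level method; iteration complexity

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point

$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1}$$

Byrne's CQ algorithm [2] solves it using the projections onto $C$ and $Q$. When $C=\{c\le0\}$ and $Q=\{q\le0\}$ for convex functions $c$ and $q$, Yang [3] replaced these sets by

$$C_n=\{x: c(x_n)+\langle \xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y: q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\}, \tag{2}$$

where $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$. Write $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$.

**Algorithm 1** ([3]). *With $\alpha_n\in(0,2/\|A\|^2)$, compute $x_{n+1}=P_{C_n}(x_n-\alpha_n\nabla f_n(x_n))$.*

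Much later work has sought faster methods that do not require $\|A\|$. Qu and Xiu [4] used a line-search, and López et al. [5] used a self-adaptive step. Suantai, Kesornprom and Cholamjiak [6] combined the two.

**Algorithm 2** ([6]). *Fix $\sigma>0$, $\rho\in(0,1)$, $\mu\in(0,\frac12)$, $\beta_n\in(0,4)$ and $\theta_n\in(0,1)$. Compute*

$$y_n=P_{C_n}(x_n-\alpha_n\nabla f_n(x_n)),\qquad x_{n+1}=y_n-\frac{\beta_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\theta_n}\nabla f_n(y_n),$$

*where $\alpha_n$ is the largest of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ with $\alpha_n\|\nabla f_n(x_n)-\nabla f_n(y_n)\|\le\mu\|x_n-y_n\|$.*

They proved weak convergence and compared speeds numerically. Proofs of fast convergence usually need regularity. CQ algorithms converge linearly under bounded linear regularity [7], and Hölder error bounds give polynomial rates for cyclic projections [8]. A mixture of short and long gradient steps converges locally at a nearly linear rate for smooth functions with fourth-order growth [9,10].

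Another way to gain speed is to keep the old half-spaces and project onto their intersection. This idea is due to Polyak [11]; see [12] for a recent account. Lemaréchal, Nemirovskii and Nesterov [13] adapted it to the minimization of a convex function $f$ over a compact convex set $X$.

**Algorithm 3** (level method [13]). *Fix $\lambda\in(0,1)$. Let $\hat f_n$ be the maximum of the linearizations of $f$ at the points visited so far, and put*

$$\ell_n=(1-\lambda)\min_X\hat f_n+\lambda\min_{i\le n}f(x_i).$$

*Let $x_{n+1}$ be the projection of $x_n$ onto $\{x\in X:\hat f_n(x)\le\ell_n\}$.*

The standard guarantee for these methods is $O(\varepsilon^{-2})$ iterations. In experiments, the level method behaves as if about $d\log(1/\varepsilon)$ iterations were enough in $\mathbb R^d$ [14]. Logarithmic bounds are classical for the center of gravity and ellipsoid methods [15], whose query points are chosen to reduce a volume. A projection can remove an arbitrarily small fraction of the volume. To our knowledge, no polylogarithmic bound has been published for Polyak's method without a regularity assumption.

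In this work, we apply Polyak's rule to the residual $F(x)=\max\{c(x),q(Ax)\}$ and prove the following for a fixed dimension $d=\dim H_1$.

- On every consistent SFP, an iterate with $F\le\varepsilon$ is found within $O(\log^{3d^2}(1/\varepsilon))$ iterations (Theorem 2).
- For $d\ge2$, the worst case needs $\Omega(\log^{2+(d-1)(d-2)/2}(1/\varepsilon))$ iterations (Theorem 3). Thus the exponent of the logarithm has exact order $d^2$.
- A level method that fixes its level during each phase is also polylogarithmic (Theorem 4), whereas Algorithm 3 can need $\Omega(\varepsilon^{-1/2})$ iterations when $d=2$ (Theorem 5).

These results count iterations in exact arithmetic. Each iteration requires a projection onto an intersection of stored half-spaces, and the constants depend strongly on $d$.

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space. For every $x$ and every $z\in K$,

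$$\langle P_Kx-x,\,z-P_Kx\rangle\ge0,\qquad \|P_Kx-z\|^2\le\|x-z\|^2-\|P_Kx-x\|^2. \tag{3}$$

The first inequality characterizes $P_Kx$ among the points of $K$. If $K\subset K'$ and $P_{K'}x\in K$, then $P_Kx=P_{K'}x$. All logarithms have base 2, and inequalities between vectors are coordinatewise.

**Lemma 1** ([16]). *Let $S$ be a nonempty subset of a Hilbert space. Suppose that $\lim_n\|x_n-z\|$ exists for each $z\in S$ and that all weak cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2** ([17]). *For each $d$ there is $\Gamma\ge1$ with the following property. If $y_1,\dots,y_k\in\mathbb R^d$ satisfy $\|y_j-y_l\|\le\|y_i-y_l\|$ whenever $i\le j\le l$, then*

$$\sum_{i<k}\|y_{i+1}-y_i\|\le\Gamma\|y_k-y_1\|.$$

This is the length bound for self-contracted curves, which extends work of Manselli and Pucci [18]. It is stated in [17] in terms of the diameter, which here is at most $2\|y_k-y_1\|$.

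**Lemma 3** (Helly; see [19]). *A finite family of convex subsets of $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.*

## 3. Main Results

We make two assumptions.

(A1) $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and bounded on bounded sets.

(A2) The solution set $S=\{F\le0\}$ is nonempty.

**Algorithm 4.** *Choose $x_1\in H_1$ and put $K_0=H_1$. If $F(x_n)\le0$, stop. Otherwise, form the half-spaces (2) with any subgradients, and set*

$$K_n=\begin{cases}K_{n-1}\cap C_n,& c(x_n)\ge q(Ax_n),\\ K_{n-1}\cap A^{-1}(Q_n),& c(x_n)<q(Ax_n),\end{cases}\qquad x_{n+1}=P_{K_n}x_n. \tag{4}$$

There is no step size, and $\|A\|$ is not used. In both cases, $K_n=K_{n-1}\cap\{a_n\le0\}$ for an affine function $a_n$ with

$$a_n\le F,\qquad a_n(x_n)=F(x_n). \tag{5}$$

Let $R=\operatorname{dist}(x_1,S)$. Let $G$ bound the norms of the subgradients of $F$ on the closed ball of radius $2R$ about $x_1$. A finite $G$ exists by (A1). We first record the standard convergence result.

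**Theorem 1.** *Under (A1) and (A2), Algorithm 4 stops at a solution or converges weakly to one.*

**Proof.** Suppose that it does not stop. Since $S\subset K_n$, Equation (3) shows that $\|x_n-z\|$ is nonincreasing for $z\in S$ and that $\sum_n\|x_{n+1}-x_n\|^2\le R^2$. In particular, all iterates lie within $R$ of $P_Sx_1$. Moreover,

$$0<F(x_n)\le a_n(x_n)-a_n(x_{n+1})\le G\|x_{n+1}-x_n\|\to0. \tag{6}$$

Since $F$ is weakly lower semicontinuous, Lemma 1 applies. □

### 3.1. The Upper Bound

Let $X\subset\mathbb R^d$ be closed and convex. A *greedy run* of length $N$ in $X$ consists of points $x_1,\dots,x_{N+1}\in X$ and affine functions $a_1,\dots,a_N$, called *cuts*, such that

$$K_0=X,\qquad K_n=K_{n-1}\cap\{a_n\le0\},\qquad x_{n+1}=P_{K_n}x_n,$$

and

$$v_n:=a_n(x_n)>0,\qquad a_i(x_n)\le v_n\quad(1\le i,n\le N). \tag{7}$$

By Equation (5), Algorithm 4 produces greedy runs.

For the next two lemmas, fix a greedy run whose points have diameter at most $D_0$, with $\|\nabla a_n\|\le1$ and $v_n\ge\varepsilon$ for all $n$. Put

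$$\delta_n=\|x_{n+1}-x_n\|,\qquad u_n=(x_{n+1}-x_n)/\delta_n,\qquad J=1+\log(D_0/\varepsilon).$$

As in Equation (6), we have $\varepsilon\le v_n\le\delta_n\le D_0$. If $l>n$, then $x_l\in K_n$, and so $\|x_{n+1}-x_l\|\le\|x_n-x_l\|$. Lemma 2 therefore gives

$$\sum_{j\le n<l}\delta_n\le\Gamma\|x_l-x_j\|\qquad(j<l). \tag{8}$$

The proof builds nested time intervals, each with a direction. A step in an inner interval can move appreciably in the direction of an outer interval only with the help of a cut from that outer interval. However, each step is determined by at most $d$ cuts. This limits the depth of the nesting.

**Lemma 4.** *For each $n$ there is $B_n\subset\{1,\dots,n\}$ with $n\in B_n$ and $|B_n|\le d$ such that*

$$z\in X,\quad a_i(z)\le0\ \ (i\in B_n)\quad\Longrightarrow\quad\langle u_n,z-x_{n+1}\rangle\ge0. \tag{9}$$

**Proof.** By Equation (3), the convex sets

$$\{z\in X:\langle u_n,z-x_{n+1}\rangle<0\},\quad\{a_1\le0\},\ \dots,\ \{a_n\le0\}$$

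have empty intersection. Apply Lemma 3. The resulting subfamily contains the first set, because $x_{n+1}$ lies in all the others. It contains the last set, because $x_n$ lies in all the others. □

An *interval* will mean a set of consecutive indices in $\{1,\dots,N\}$.

**Lemma 5.** *For each $\alpha\in(0,1)$ there is $M=M(d,\alpha)\ge1$ with the following property. For every interval $I$ with $|I|\ge MJ^3$, there are an interval $I'\subset I$ with $|I'|\ge|I|/(MJ^3)$, a unit vector $p$ and an index $k\in I$ such that:*

*(i) $\langle u_k,p\rangle\ge1/\Gamma$;*

*(ii) if $n\in I'$ and $B_n\cap(I\setminus I')=\emptyset$, then $|\langle u_n,p\rangle|\le\alpha$.*

**Proof.** Put $\eta=\alpha/3$. The constants $M_1,M_2$ below depend only on $d$ and $\alpha$.

*Step 1: three nearly aligned intervals.* For an interval $E$, let

$$\ell(E)=\sum_{n\in E}\delta_n\in[\varepsilon,\Gamma D_0],\qquad v(E)=\min_{n\in E}v_n\in[\varepsilon,D_0].$$

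Let $y(E)$ be a point $x_n$, $n\in E$, at which this minimum is attained. The *type* of $E$ is the pair of integer parts of $\log(\ell(E)/\varepsilon)$ and $\log(v(E)/\varepsilon)$. There are at most $(1+\log\Gamma)J^2$ types.

Partition the unit sphere into $\omega$ cells of diameter at most $\eta$, and put $w=\lceil2\Gamma/\eta\rceil+1$. Cut $I$ into intervals of equal cardinality, discarding a remainder. By the pigeonhole principle, we obtain $w(2^\omega+1)$ disjoint intervals of one type, each with at least $|I|/(M_1J^2)$ elements. Let $\ell$ be the largest of their lengths $\ell(E)$, so that each length is at least $\ell/2$.

Keep every $w$-th interval. Between two kept intervals lie at least $w-1$ of the others, so Equation (8) gives

$$\|y(E')-y(E)\|\ge\frac{(w-1)\ell}{2\Gamma}\ge\frac{\ell}{\eta}. \tag{10}$$

We now use a coloring argument of Erdős and Szekeres [20]. Color each pair $E<E'$ of kept intervals by the cell containing the direction of $y(E')-y(E)$. Assign to $E'$ the set of colors of the pairs ending at $E'$. Since $2^\omega+1$ intervals were kept, two of them, $E_2<E_3$, receive the same set. Hence there is $E_1<E_2$ such that $(E_1,E_2)$ and $(E_2,E_3)$ have the same color.

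Write $y_r=y(E_r)$, $D=\|y_2-y_1\|$ and $p=(y_2-y_1)/D$. Over the steps from $y_1$ to $y_2$, we have $\sum\delta_n\langle u_n,p\rangle=D$ and $\sum\delta_n\le\Gamma D$. This proves (i).

Let $\Omega$ be the closed ball of radius $\ell$ about $y_2$. For $n\in E_2$, it contains $x_n$ and $x_{n+1}$. Since $y_3\in K_n$, Equation (3) gives $\langle u_n,y_3-y_2\rangle\ge-\ell$. The direction of $y_3-y_2$ is within $\eta$ of $p$, so Equation (10) yields

$$\langle u_n,p\rangle\ge-2\eta\qquad(n\in E_2). \tag{11}$$

*Step 2: the choice of $I'$.* Put $v=v(E_1)$. Since $E_1$ and $E_2$ have the same type, $v\le2v_i$ for all $i\in E_2$. For $i\le n$, call $a_i$ *thin at time $n$* if $a_i\ge-dv$ on $K_n\cap\Omega$.

Let $n_0=\min E_2-1$. As long as it exists, let $n_r$ be the least $n\in E_2$ such that some $a_i$ with $n_{r-1}<i\le n$ is thin at time $n$. We show that there are at most $M_2J$ such indices.

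Let $Z_n$ be the closed $\varepsilon/4$-neighborhood of $K_n\cap\Omega$, and let $a_i$ be a cut that defines $n_r$. On $Z_{n_r}$,

$$-(2d+1)v_i\le a_i\le\varepsilon/4.$$

Put $\kappa=1/(4d+4)$ and $Z'=(1-\kappa)x_i+\kappa Z_{n_r}$. On $Z'$ we have $a_i\ge v_i/2\ge\varepsilon/2$, so $Z'$ is disjoint from $Z_{n_r}$. Both sets lie in the convex set $Z_{n_{r-1}}$, because $x_i\in K_{n_{r-1}}\cap\Omega$. Consequently,

$$\operatorname{vol}Z_{n_{r-1}}\ge(1+\kappa^d)\operatorname{vol}Z_{n_r}.$$

Each $Z_{n_r}$ contains a ball of radius $\varepsilon/4$ and lies in a ball of radius $\Gamma D_0+\varepsilon/4$. The bound $M_2J$ follows.

Delete $n_1,n_2,\dots$ from $E_2$, and let $I'$ be the longest remaining interval. Then $|I'|\ge(|E_2|-M_2J)/(M_2J+1)$, which is at least $|I|/(MJ^3)$ for a suitable $M$. By construction, if $i\le n$ both lie in $I'$, then $a_i$ is not thin at time $n$.

*Step 3: proof of (ii).* Let $n$ be as in (ii). Every index of $B_n$ either precedes $I$ or belongs to $I'$. For each $i\in B_n\cap I'$, choose $z_i\in K_n\cap\Omega$ with $a_i(z_i)<-dv$. Let $\bar z$ be the mean of these points. There are between one and $d$ of them, and they all lie in $K_n$. Hence $a_i(\bar z)<-v$ for $i\in B_n\cap I'$.

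By Equation (7), $a_i(y_1)\le v$ for all $i$. Also, both $y_1$ and $\bar z$ satisfy the cuts preceding $I$. Thus $z=(y_1+\bar z)/2\in X$ satisfies every cut in $B_n$. Equation (9) now gives

$$0\le\langle u_n,\bar z-x_{n+1}\rangle+\langle u_n,y_2-x_{n+1}\rangle-D\langle u_n,p\rangle\le3\ell-D\langle u_n,p\rangle.$$

By Equation (10), $\langle u_n,p\rangle\le3\eta=\alpha$. Together with Equation (11), this proves (ii). □

**Proposition 1.** *Suppose that a greedy run in $X\subset\mathbb R^d$ has diameter at most $D_0$, and that $\|\nabla a_n\|\le G$ and $v_n\ge\varepsilon$ for all $n$. Then its length $N\ge1$ satisfies*

$$N\le M_d\big(1+\log(GD_0/\varepsilon)\big)^{3d^2},$$

*where $M_d$ depends only on $d$.*

**Proof.** After dividing the cuts and $\varepsilon$ by $G$, we may assume that $G=1$. Take $M$ from Lemma 5 with

$$\alpha=\frac{1}{2(d+1)!\,\Gamma^{d+1}},$$

and suppose that $N\ge(MJ^3)^{d^2}$. Applying the lemma $d^2$ times gives nonempty intervals

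$$\{1,\dots,N\}=I_1\supset I_2\supset\dots\supset I_{d^2+1},$$

with unit vectors $p_s$ and indices $k_s\in I_s$ for $s\le d^2$. For $s=d^2+1$, choose any $k_s\in I_s$ and put $p_s=u_{k_s}$. Then $\langle u_{k_s},p_s\rangle\ge1/\Gamma$ for every $s$.

Fix $s$. The sets $I_r\setminus I_{r+1}$ with $r<s$ are disjoint and do not contain $k_s$. Therefore $B_{k_s}$ meets at most $d-1$ of them. By Lemma 5(ii),

$$|\langle u_{k_s},p_r\rangle|\le\alpha\quad\text{for all but at most }d-1\text{ indices }r<s. \tag{12}$$

Select the largest available $s$, remove it and its exceptions in Equation (12), and repeat. Each selection removes at most $d$ indices, so we can make $d+1$ selections.

Consider the matrix $(\langle u_{k_s},p_r\rangle)$ on the selected indices. All entries have modulus at most 1. The diagonal entries are at least $1/\Gamma$, and those below the diagonal have modulus at most $\alpha$. Its determinant is thus at least $\Gamma^{-d-1}-(d+1)!\,\alpha>0$. But a matrix of inner products of vectors in $\mathbb R^d$ has rank at most $d$, a contradiction. □

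We can now state the main theorem.

**Theorem 2.** *Assume (A1), (A2) and $\dim H_1=d<\infty$. If the iterates of Algorithm 4 satisfy $F(x_n)\ge\varepsilon>0$ for $1\le n\le N$, where $N\ge 1$, then*

$$N\le M_d\left(\log\frac{2GR}{\varepsilon}\right)^{3d^2}, \tag{13}$$

*where $M_d$ depends only on $d$.*

**Proof.** The first $N$ steps form a greedy run of diameter at most $2R$. Also $\varepsilon\le G\|x_2-x_1\|\le GR$. Apply Proposition 1 and enlarge the constant. □

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that the algorithm does not stop, and let $x^*$ be its limit. Then*

$$\min_{i\le n}F(x_i)\le2GR\cdot2^{-(n/M_d)^{1/(3d^2)}}.$$

*If $F$ is also semialgebraic, there are problem-dependent constants $b,b'>0$ such that $\|x_n-x^*\|\le b'\,2^{-bn^{1/(3d^2)}}$ for all $n$.*

**Proof.** The first assertion rearranges Equation (13). If $F$ is semialgebraic, the Łojasiewicz inequality [21] gives $k,\kappa>0$ with $\operatorname{dist}(x,S)^k\le\kappa\max\{F(x),0\}$ on a closed ball containing the iterates. Since the distance to each solution is nonincreasing,

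$$\|x_n-x^*\|\le2\operatorname{dist}(x_n,S)=2\min_{i\le n}\operatorname{dist}(x_i,S).$$

The second assertion follows. □

### 3.2. The Lower Bound

We construct long runs by inserting one run at every point of another. The idea is reminiscent of deformed products in linear programming [22]. Direct insertion gains one logarithm per dimension. A second construction reuses coordinates and gains $d-2$ logarithms from one additional dimension.

The constructions depend on an integer $m\ge2$. A positive quantity is *moderate* if it lies between $2^{-Mm}$ and $2^{Mm}$, where $M$ depends only on the dimension. A *scheme* is a greedy run in $X=\mathbb R_+^r\times\mathbb R^{d-r}$, starting at $0$ if $r>0$, such that:

(S1) $a_n(x_n)\ge1$, and $a_i(x_n)<a_n(x_n)$ for $i\ne n$;

(S2) $N$, $\|x_n\|$ and $\|\nabla a_n\|$ have a common moderate upper bound;

(S3) some vector $e$ of moderate norm, whose first $r$ coordinates are at least 1, satisfies $\langle\nabla a_n,e\rangle\le-1$ for all $n$.

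A scheme is *free* if $r=0$. It is *monotone* if $r=d$ and $x_{n+1}$ is the least element of $K_n$ for every $n$. This least-element property forces $x_n\le x_{n+1}$, and hence implies $x_{n+1}=P_{K_n}x_n$.

Every scheme can be made free by prefixing $r$ steps. Start with the first $r$ coordinates equal to $-1$ and the others equal to $0$. Use the cuts $-\Lambda(r+1-i)x^{(i)}$, $i=1,\dots,r$. They move the point to $0$ and impose $X$. A sufficiently large moderate $\Lambda$ preserves (S1).

We need one more piece of notation. Take a monotone scheme with points $P_1,\dots,P_{N+1}$, cuts $b_1,\dots,b_N$ and vector $e_b$ in (S3). Let $s(z)$ be the sum of the coordinates of $z$, and put

$$s_k=s(P_k),\qquad g=\min_k(s_{k+1}-s_k),\qquad h_k=\tfrac g2(s_{k+1}-s_k)\ge\tfrac{g^2}{2}.$$

The number $g$ is moderate by (S1) and (S2). The function

$$L_k(s)=s^2-(s-s_k+g/2)(s-s_{k+1})$$

is affine, has slope at least $g/2$, and satisfies

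$$L_k(s_k)=s_k^2+h_k,\qquad L_k(s_{k+1})=s_{k+1}^2,\qquad L_k(s_j)\le s_j^2-g^2\quad(j\ne k,k+1). \tag{14}$$

**Lemma 6.** *For every $d\ge1$, there is a monotone scheme in $\mathbb R^d$ of length at least $m^d$.*

**Proof.** For $d=1$, take $x_n=n-1$ and the cuts $a_n(y)=3^{m-n}(n-y)$, $1\le n\le m$. Property (S1) follows from $j+1<3^j$ for $j\ge1$.

Given a monotone scheme as above, add a coordinate $y$. Visit the points

$$x_{k,i}=(P_k,\ s_k^2+ih_k/m),\qquad1\le k\le N,\quad0\le i\le m,$$

in lexicographic order, and finish at $(P_{N+1},s_{N+1}^2)$. At $x_{k,m}$ use the cut $b_k(z)$. At $x_{k,i}$ with $i<m$, use

$$a_{k,i}(z,y)=\Lambda3^{m-i}\Big(\frac m{h_k}\big(L_k(s(z))-y\big)-(m-i-1)\Big),\qquad\Lambda=\max_jb_j(P_j).$$

We have $a_{k,i}(x_{k,l})=\Lambda3^{m-i}(i+1-l)$. By Equation (14), $a_{k,i}\le0$ at all listed points lying over $P_j$ with $j\ne k$. Thus each point satisfies all earlier cuts, and (S1) holds.

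After the cut $a_{k,i}$, every feasible point has $z\ge P_k$. Since $L_k$ is increasing, it also has $y\ge s_k^2+(i+1)h_k/m$. After the cut $b_k$, every feasible point has $z\ge P_{k+1}$, and then $a_{k,m-1}\le0$ gives $y\ge s_{k+1}^2$. So the next point is always the least feasible element.

Property (S2) is clear. Property (S3) holds with $(e_b,\Lambda')$ for a large moderate $\Lambda'$. The length has been multiplied by $m+1$. □

**Lemma 7.** *Let $d\ge3$. A monotone scheme of length $N$ in $\mathbb R^{d-2}$ and a free scheme of length $N'$ in $\mathbb R^{d-1}$ yield a scheme of length at least $NN'$ in $\mathbb R^d$.*

**Proof.** Keep the above notation for the monotone scheme. Denote the data of the free scheme by $x'_n$, $a'_n$ and $e'$. Write points of $\mathbb R^d$ as $(z,\xi)\in\mathbb R^{d-2}\times\mathbb R^2$, and let $X=\{z\ge0\}$.

Let $\theta=2^{-Mm}$, where $M$ is sufficiently large in terms of $d$, and put $\gamma=\theta^2$. The symbol $O^*(\cdot)$ hides moderate factors independent of $\theta$. Define

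$$t(\omega)=(\cos\omega,\sin\omega),\qquad\nu(\omega)=(-\sin\omega,\cos\omega),$$

$$t_k=t((2k-1)\theta),\quad t_k'=t(2k\theta),\quad\nu_k=\nu((2k-1)\theta),\quad\nu_k'=\nu((2k-\tfrac12)\theta).$$

We use the affine functions

$$\tilde b_k=b_k(z/\gamma),\qquad\varphi_k=L_k(s(z)/\gamma)-\tfrac{h_k}2-\langle t_k,\xi\rangle,\qquad\psi_k=L_k(s(z)/\gamma)-\langle t_k',\xi\rangle.$$

These functions, and the functions $-z^{(i)}$ defining $X$, all have derivative at most $-\gamma^2$ along

$$e=(\gamma^2e_b,(1,1)).$$

*Step 1: the construction.* Start at $W_1=0$. Period $k$, for $1\le k\le N$, begins at a point $W_k$ with $z=\gamma P_k$ and has five parts.

(a) At $W_k$, use the cut $\varphi_k$. Move $\xi$ along $t_k$ to the point $U_k$ where $\varphi_k=0$.

(b) Put $w_k=(0,\nu_k)+\gamma e$ and $U_k'=U_k+\gamma w_k$. At $U_k$, use the cut $\chi_k(x)=\langle w_k,U_k'-x\rangle$ and move to $U_k'$.

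(c) Choose a linear isometry $T_k$ from $\mathbb R^{d-1}$ onto $\mathbb R^{d-2}\times\mathbb R\nu_k'$ that maps $e'/\|e'\|$ to $(0,\nu_k')$. Follow the copy of the free scheme with points and cuts

$$U_k'+\gamma^6T_k(x_n'-x_1'),\qquad x\mapsto\gamma^6a_n'\big(x_1'+\gamma^{-6}T_k^*(x-U_k')\big).$$

Call its last point $V_k$.

(d) At $V_k$, use the cut $\psi_k$. Reset $z$ to $\gamma P_k$ and move $\xi$ along $t_k'$ to the point $Y_k$ where $\psi_k=0$.

(e) At $Y_k$, use the cut $\tilde b_k$. Set $z=\gamma P_{k+1}$ and move $\xi$ along $t_k'$ to the point $W_{k+1}$ where $\psi_k=0$.

Call $U_k,U_k',\dots,V_k$ the $k$-th *cluster*. Its diameter is $O^*(\gamma)$, and on it $z=\gamma P_k+O^*(\gamma^4)$.

*Step 2: the path of $\xi$.* Each of the moves (a), (d) and (e) resets the component of $\xi$ in one direction to a value $O^*(1)$. Hence $\xi=O^*(1)$ throughout. It follows that $\langle t_j,\xi\rangle$ and $\langle t_j',\xi\rangle$ equal $\xi^{(1)}+O^*(\theta)$ for all $j$. Up to $O^*(\theta)$, the coordinate $\xi^{(1)}$ therefore equals

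$$s_k^2\ \text{ at }W_k,\qquad s_k^2+h_k/2\ \text{ on the }k\text{-th cluster},\qquad s_k^2+h_k\ \text{ at }Y_k. \tag{15}$$

In particular, each of these three moves advances $\xi$ by at least $g^2/5$ in its stated direction.

Up to $O^*(\gamma)$, the path of $\xi$ is thus a convex polygonal line with edge directions $t_1,t_1',t_2,t_2',\dots$ and small total turning. Since $\langle\nu(\omega),t(\omega')\rangle=\sin(\omega'-\omega)$, summing over the moves gives

$$\langle\nu_k',\xi-\xi(U_k)\rangle\ge\theta g^2/20\quad\text{at all points outside the }k\text{-th cluster}, \tag{16}$$

$$\langle\nu_k,\xi-\xi(U_k)\rangle\ge\theta g^2/20\quad\text{at all those points except }W_k. \tag{17}$$

*Step 3: the signs of the cuts.* We claim that, among the constructed points, each cut can be positive only as follows.

| Cut | Points where it may be positive |
|---|---|
| $\varphi_k$ | $W_k$ |
| $\chi_k$ | $W_k$ and $U_k$ |
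| A cut of the $k$-th copy | $U_k$ and the points of that copy up to the cut's own point |
| $\psi_k$ | $W_k$ and the $k$-th cluster |
| $\tilde b_k$ | Points up to $Y_k$ |

The functions $\varphi_k$, $\tilde b_1,\dots,\tilde b_{k-1}$ and $-z^{(i)}$ are nonpositive at $U_k$ and constant along $(0,\nu_k)$. They are therefore at most $-\gamma^4$ at $U_k'$. They vary by $O^*(\gamma^5)$ on the $k$-th copy, so they remain negative there. This proves the last row and shows that all points lie in $X$.

The remaining claims for $\varphi_k$ and $\psi_k$ follow from Equations (14) and (15) and the exact equalities $\varphi_k(U_k)=\psi_k(Y_k)=\psi_k(W_{k+1})=0$.

A cut of the $k$-th copy is nonpositive at $V_k$. Its gradient has the form $(O^*(1),-\beta\nu_k')$ with $\beta\ge1/\|e'\|$. Since $z=O^*(\gamma)$ at all points, Equation (16) makes this cut negative outside the cluster. Similarly, Equation (17) makes $\chi_k$ negative outside the cluster, except possibly at $W_k$.

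Finally, every cut of the $k$-th copy decreases along $w_k$. By Equation (3), every step of the copy has nonnegative inner product with $w_k$. Hence $\chi_k\le0$ on the copy. This proves the table. In particular, every point satisfies all earlier cuts.

*Step 4: the moves are projections.* By Step 3, it suffices to identify each move as a projection onto a superset of the current feasible set. For (a) and (e), use respectively

$$\{z\ge\gamma P_k,\ \langle t_k,\xi\rangle\ge s_k^2+h_k/2\},\qquad\{z\ge\gamma P_{k+1},\ \langle t_k',\xi\rangle\ge s_{k+1}^2\}.$$

These are supersets by the least-element property and the monotonicity of $L_k$. For (b), use $\{\chi_k\le0\}$. For (c), use the cuts of the copy made so far.

For (d), use $\{z\ge\gamma P_k,\ \psi_k\le0\}$. Every $x=(z,\xi)$ in this set satisfies

$$\langle Y_k-V_k,x-Y_k\rangle\ge\Big(\frac{g^2}5\cdot\frac g{2\gamma}-O^*(\gamma^4)\Big)s(z-\gamma P_k)\ge0,$$

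so $Y_k$ is the projection of $V_k$.

*Step 5: the weights.* Multiplying a cut by a positive number does not change the projections. Leave the $\tilde b_k$ unchanged. Going upward through the table, multiply all cuts of each row by one sufficiently large moderate factor. Then each cut, at its own point, exceeds 1 and all cuts of lower rows. Cuts of higher rows are nonpositive there. Within a row, (S1) follows from the table and from (S1) for the two given schemes.

Property (S2) is clear. Every cut decreases along $e$ at a moderate rate; for $\chi_k$ and the copied cuts, this follows from $\langle\nu_k,(1,1)\rangle\ge\frac12$ and $\langle\nu_k',(1,1)\rangle\ge\frac12$. A moderate multiple of $e$ gives (S3). Each of the $N$ periods has at least $N'$ steps. □

**Theorem 3.** *For every $d\ge2$ there is $m_d>0$ with the following property. For all sufficiently small $\varepsilon>0$, there are an SFP in $\mathbb R^d$ satisfying (A1) and (A2) and a starting point, with $G,R\le1$, such that Algorithm 4 has $F(x_n)>\varepsilon$ for all*

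$$n\le m_d\big(\log(1/\varepsilon)\big)^{2+(d-1)(d-2)/2}.$$

**Proof.** Lemma 6 and the prefixing argument give a free scheme of length at least $m^2$ in the plane. Lemmas 6 and 7 multiply the length by at least $m^{j-2}$ in passing from dimension $j-1$ to dimension $j$. We obtain a free scheme in $\mathbb R^d$ of length

$$N\ge m^{2+(d-1)(d-2)/2}.$$

Take $c=\max_na_n$, $A=0$ and $q\equiv-1$. The point $x_{N+1}$ is a solution. By (S1), the only subgradient of $c$ at $x_n$ is $\nabla a_n$ for $n\le N$, so Algorithm 4 follows the scheme.

Rescale the space and $c$ to obtain $G,R\le1$. By (S1) and (S2), the first $N$ residuals are then at least $2^{-Mm}$ for some $M=M(d)$. Choose the largest $m$ with $2^{-Mm}>\varepsilon$. □

## 4. Applications to Level Methods and Compressed Sensing

Proposition 1 does not require a solution to exist. It therefore also applies when the optimal value is unknown. Let $X\subset\mathbb R^d$ be compact and convex with diameter at most $R$. Let $f:\mathbb R^d\to\mathbb R$ be convex, with subgradients of norm at most $G$ on $X$. We fix the level during each phase, a device also used in [23].

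**Algorithm 5.** *Fix $\lambda\in(0,1)$ and a point of $X$. Let $f^+$ be the value of $f$ there, and let $f^-$ be the minimum over $X$ of a linearization there. While $\Delta=f^+-f^->\varepsilon$, perform the following phase from the current point, with $\ell=f^-+\lambda\Delta$ and $K_0=X$.*

1. *If $f(x_n)\le\ell+(1-\lambda)\Delta/2$, set $f^+=f(x_n)$ and end the phase.*
2. *Otherwise, let $a_n$ be a linearization of $f-\ell$ at $x_n$, and put $K_n=K_{n-1}\cap\{a_n\le0\}$.*
3. *If $K_n=\emptyset$, set $f^-=\ell$ and end the phase. Otherwise, continue with $x_{n+1}=P_{K_n}x_n$.*

**Theorem 4.** *For $0<\varepsilon\le GR$, Algorithm 5 finds $x\in X$ with $f(x)-\min_Xf\le\varepsilon$ within $M(d,\lambda)\,(\log(2GR/\varepsilon))^{3d^2+1}$ iterations.*

**Proof.** Both updates preserve $f^-\le\min_Xf\le f^+$, and $f^+$ is always a value attained at an iterate. Initially $\Delta\le GR$. Each phase multiplies $\Delta$ by at most $\max\{(1+\lambda)/2,1-\lambda\}<1$, so there are $O(\log(2GR/\varepsilon))$ phases.

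Apart from its last iteration, a phase is a greedy run in $X$ with $v_n>(1-\lambda)\varepsilon/2$. Proposition 1 bounds its length. □

In compressed sensing, a signal $x\in\mathbb R^d$ is estimated from noisy data $y$ through the LASSO problem

$$\min\tfrac12\|Ax-y\|^2\quad\text{subject to}\quad\|x\|_1\le t. \tag{18}$$

In [6], this is modeled as an SFP with $Q=\{y\}$, which noise can make inconsistent. Theorem 4 applies to Equation (18) whether or not the optimal residual is zero.

Alternatively, take $c(x)=\|x\|_1-t$ and $q(w)=\|w-y\|-r$. The residual $F$ is semialgebraic, so Corollary 1 applies for every $r$ that makes the SFP consistent. This includes the least such $r$, for which no Slater point exists and $S$ is the set of LASSO minimizers. Both statements concern high accuracy at fixed $d$, and neither gives a useful bound for large signals.

## 5. Comparative Analysis

We now examine three features of Algorithm 4: the memory, the selection of the more violated constraint, and the fixed level. In each case, a method without the feature can be polynomially slow in the plane.

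We begin with the methods that have no memory.

**Proposition 2.** *For $0<\varepsilon\le1/4$, there is a planar SFP with $R\le1$ and $G\le2$ on which Algorithm 2 needs at least $1/(8(\sigma+2)\varepsilon)$ iterations to reach $F\le\varepsilon$. Algorithm 1 needs at least $1/(16\varepsilon)$.*

**Proof.** Take $A=I$, $c(t,y)=y$, $q(t,y)=4\varepsilon t-y$ and $x_1=(1,0)$. Since $F\ge2\varepsilon t$, the coordinate $t$ must fall to $1/2$.

The origin is a solution, so all points $x_n,y_n$ have norm at most 1 by the monotonicity estimates in [3,6]. The first component of $\nabla f_n$ at these points is therefore at most $4\varepsilon$. Projection onto $C_n=C$ does not change $t$. The step sizes in one iteration total at most $\sigma+2$ for Algorithm 2, and at most 2 for Algorithm 1. □

Next, suppose that Equation (4) is replaced by $K_n=K_{n-1}\cap C_n\cap A^{-1}(Q_n)$. Although more half-spaces are stored, Theorem 2 fails.

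**Proposition 3.** *For every $N\ge1$, there is a planar SFP, with $G$ and $R$ bounded by absolute constants, on which this variant has $F\ge N^{-2}$ at its first $N+1$ points.*

**Proof.** Put $t_k=k/N$, $A=I$ and

$$c(t,y)=\max_{0\le k\le N}3^{-k}(t_{k+1}-t),\qquad q(t,y)=t^2+N^{-2}-y.$$

Number the iterates from $x_0=0$. At $x_k=(t_k,t_k^2)$, $k\le N$, the two half-spaces are

$$t\ge t_{k+1},\qquad y\ge2t_kt-t_k^2+N^{-2}.$$

Their intersection has least element $(t_{k+1},t_{k+1}^2)\ge x_k$. This point satisfies all earlier cuts, so it is $x_{k+1}$. Finally, $q(x_k)=N^{-2}$. □

Finally, we consider the moving level of Algorithm 3.

**Theorem 5.** *Let $\lambda\in(0,1)$, and let $N\ge1/(1-\lambda)$ be an integer. There is a 1-Lipschitz convex function $f$ for which Algorithm 3 on $X=[0,1]^2$, started at $x_0=(1,0)$, satisfies*

$$\min_{0\le j\le N}f(x_j)-\min_Xf\ge\frac{\lambda}{32N^2}.$$

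**Proof.** Put $s=\lambda/(16N^2)$, $w_k=1-k/(2N)$ and $\tau(t)=2N(1-t/\lambda)$. Let $f=\max_{0\le k\le N}a_k$, where $a_0(t,y)=st$ and

$$a_k(t,y)=sw_k\Big[\lambda+(1-\lambda)\big((2k-2)\tau(t)-k(k-2)-8N^2y\big)\Big],\qquad k\ge1.$$

All partial derivatives have modulus at most $1/2$, so $f$ is 1-Lipschitz. We have $f\ge a_0\ge0$ on $X$ and $f(0,1)=0$. At $x_0$, only $a_0$ is active, and $f(x_0)=s$. Thus $\min_X\hat f_j=0$ for every $j$.

We claim that

$$x_j=\Big(\lambda w_{j-1},\ \frac{(j-1)^2}{8N^2}\Big),\qquad1\le j\le N.$$

At these points, substitution gives

$$a_0(x_j)=\lambda sw_{j-1},\qquad a_k(x_j)=sw_k\big[1-(1-\lambda)(j-k)^2\big]\quad(k\ge1).$$

For $1\le k<j$, the inequalities $w_k\ge1/2$ and $1-\lambda\ge1/N$ yield

$$a_k(x_j)\le s\Big(\lambda w_k-\frac{j-k-1}{2N}\Big)\le\lambda sw_{j-1}<sw_j. \tag{19}$$

For $k>j$, we have $a_k(x_j)\le sw_k<sw_j$. Hence only $a_j$ is active at $x_j$, and $f(x_j)=sw_j$. These values decrease, so the level is $\ell_j=\lambda sw_j$.

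The first projection is onto $\{t\le\lambda\}\cap X$ and gives $x_1$. For $1\le j<N$, the constraint $a_0\le\ell_j$ gives $t\le\lambda w_j$, that is, $\tau(t)\ge j$. The constraint $a_j\le\ell_j$ then gives $8N^2y\ge j^2$. The projection of $x_j$ onto this quadrant is the claimed point $x_{j+1}$, and this point belongs to the level set by Equation (19).

The claim follows by induction. Finally, $f(x_j)=sw_j\ge s/2$ for $j\le N$. □

## 6. Conclusions

Storing the half-space of the more violated constraint gives a relaxed CQ method that reaches residual $\varepsilon$ in polylogarithmically many iterations on every consistent problem in a fixed dimension. No regularity is needed. For $d\ge2$, the worst-case exponent of the logarithm lies between $2+(d-1)(d-2)/2$ and $3d^2$. A level method with a fixed level in each phase inherits a polylogarithmic bound, while the classical level method has no such bound even in the plane.

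The exact exponent remains undetermined. The proofs also use all stored half-spaces, and we do not know whether a bounded number of them suffices.

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. Yang, Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Probl.* **2004**, *20*, 1261–1266.
4. Qu, B.; Xiu, N. A note on the CQ algorithm for the split feasibility problem. *Inverse Probl.* **2005**, *21*, 1655–1665.
5. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
6. Suantai, S.; Kesornprom, S.; Cholamjiak, P. A new hybrid CQ algorithm for the split feasibility problem in Hilbert spaces and its applications to compressed sensing. *Mathematics* **2019**, *7*, 789.
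7. Wang, J.; Hu, Y.; Li, C.; Yao, J.C. Linear convergence of CQ algorithms and applications in gene regulatory network inference. *Inverse Probl.* **2017**, *33*, 055017.
8. Borwein, J.M.; Li, G.; Yao, L. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM J. Optim.* **2014**, *24*, 498–527.
9. Davis, D.; Drusvyatskiy, D.; Jiang, L. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. *arXiv* **2024**, arXiv:2409.19791.
10. Davis, D.; Drusvyatskiy, D. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. *arXiv* **2026**, arXiv:2604.13393.
11. Polyak, B.T. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **1969**, *9*, 14–29.
12. Devanathan, N.; Boyd, S. Polyak minorant method for convex optimization. *J. Optim. Theory Appl.* **2024**, *203*, 2263–2282.
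13. Lemaréchal, C.; Nemirovskii, A.; Nesterov, Y. New variants of bundle methods. *Math. Program.* **1995**, *69*, 111–147.
14. Nemirovski, A. *Efficient Methods in Convex Programming*; Lecture Notes; Technion: Haifa, Israel, 1994.
15. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: Chichester, UK, 1983.
16. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
17. Daniilidis, A.; David, G.; Durand-Cartagena, E.; Lemenant, A. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* **2015**, *25*, 1211–1239.
18. Manselli, P.; Pucci, C. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* **1991**, *38*, 211–227.
19. Rockafellar, R.T. *Convex Analysis*; Princeton University Press: Princeton, NJ, USA, 1970.
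20. Erdős, P.; Szekeres, G. On some extremum problems in elementary geometry. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* **1960/1961**, *3–4*, 53–62.
21. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, Germany, 1998.
22. Amenta, N.; Ziegler, G.M. Deformed products and maximal shadows of polytopes. *Contemp. Math.* **1999**, *223*, 57–90.
23. Ben-Tal, A.; Nemirovski, A. Non-Euclidean restricted memory level method for large-scale convex optimization. *Math. Program.* **2005**, *102*, 407–456.
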